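# Exponentially slow mixing caused by surplus rank in Bayesian tensor regression with multiway shrinkage priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian tensor regression commonly handles an unknown CP/PARAFAC rank by fitting too many components under a multiway shrinkage prior, on the grounds that the posterior is then easy to sample. This article proves that the surplus components themselves obstruct sampling. The setting has tensors of order at least three, with comparable side lengths summing to $p$, a Gaussian design, known noise variance, $n/p^2\to\infty$ and $\ln n=o(p^{1/2})$. The ranks are fixed, and the components of the true tensor are drawn from the prior. If the fitted rank is correct, one Gibbs sweep forgets a stationary starting point, on the scale of the posterior radius. If it is too large, even by one, a fixed fraction of the posterior breaks into separated cells of exponentially small probability. Under any initialization, the Gibbs sampler visits the core of at most one cell in $e^{cp}$ sweeps, with overwhelming probability. For a fixed Dirichlet parameter, the affected fraction tends to one as the surplus grows. The posterior is also chaotic in the responses, which rules out all samplers that are stable under small perturbations of the noise.

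*Keywords:* Gibbs sampler, Mixing time, Multiway shrinkage prior, Overfitted rank, Parafac decomposition, Shattering

## 1. Introduction

Brain images and other array-valued predictors have far more cells than a study has subjects. Tensor regression makes such data manageable by writing the coefficient array as a sum of a few rank-one components [18]. The number of components needed is not known in advance.

There are two Bayesian responses. Suzuki [16] places a prior on the rank. Guhaniyogi et al. [11] fix a generous rank and leave the unneeded components to a continuous shrinkage prior, the multiway Dirichlet generalized double Pareto (M-DGDP) prior. The second approach parallels overfitted mixtures, where a suitable prior empties the extra components [15]. Guhaniyogi [10] studies its convergence rate when the fitted rank exceeds the true rank. The main advantage claimed there over [16] is computational: every full conditional is explicit, and the Gibbs sampler is reported to mix rapidly. Whether it does so for large tensors is the subject of this article.

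Existing theory gives reason for optimism when the signal is strong. Nearly Gaussian posteriors can be sampled in polynomial time from a warm start [4]. The known barriers for tensor PCA and nonlinear regression concern chains that have not yet found the signal [3, 5]. Posterior concentration alone does not guarantee rapid mixing [17], but one might expect a chain started from an exact posterior draw to have no trouble.

The main contribution of this article is to show that this expectation holds for the correct rank and fails for every larger rank. We work under favorable conditions, namely a Gaussian design, a large sample and a truth whose components come from the prior (Assumption A below). With the correct rank, a single sweep from a stationary start suffices (Theorem 1). With surplus rank, a fixed fraction of the posterior is shattered into exponentially many cells (Theorem 2). These cells trap the Gibbs sampler and a large class of other chains, and no initialization repairs the problem (Corollary 3). Stable samplers that are not Markov chains fail as well (Theorem 4). All statements concern the coefficient tensor itself, so they are unrelated to label switching or to the scale indeterminacy of the margins.

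The reason is that a surplus component fits noise. The likelihood does not penalize it until it reaches the size at which a real component could be detected. Just below that size its direction behaves like a spin glass. A larger sample does not help, because the posterior radius and the critical size shrink at the same rate.

The closest earlier work is on spin glasses at a prescribed temperature. El Alaoui et al. [8] prove shattering for pure spherical models of large order and deduce chaos from it, and our proof of Theorem 4 adapts their reweighting idea. Auffinger et al. [2] show that a discontinuous transition forces a shattered phase next to it, a principle that we also use. We further borrow the planting technique [1], overlap-restricted free energies [9] and truncated second moments for spiked tensors [13]. Sharp detection thresholds for additive spiked tensors are established in [7]. In the present problem there is no temperature to prescribe. We must show that the posterior moves into the glassy range by itself, and that the barriers survive when the signal, the other components and all scale parameters are free to move. To our knowledge, no such result was available for an overfitted Bayesian model.

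## 2. Problem setting

### 2.1. Notations and definitions

Tensors belong to $\mathbb R^{p_1\times\cdots\times p_D}$, and $p=p_1+\cdots+p_D$. The outer product is denoted by $\circ$, and rank means CP rank. We write $|\cdot|$ for the Euclidean norm of a vector or tensor. The spectral norm $|B|_*$ is the maximum of $\langle B,e_1\circ\cdots\circ e_D\rangle$ over unit vectors $e_j$. The column space of the mode-$j$ unfolding of $B$ is $V_j(B)\subset\mathbb R^{p_j}$, and $P_V$ is the orthogonal projection onto $V$.

### 2.2. Tensor regression

The responses follow
$$y_i=\langle X_i,B^0\rangle+Z_i,\qquad Z_i\overset{\rm iid}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n. \tag{1}$$
As in [10], the noise variance is known. The entries of the $X_i$ are independent $\mathcal N(0,v)$ variables. The choice $v=1$ is the simulation design of [11], while $v=1/\prod_jp_j$ corresponds to the normalization in [10].

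Errors are measured in the prediction norm $\|B\|=v^{1/2}|B|$. The posterior radius in this norm has order
$$r_n=(p/n)^{1/2}.$$

### 2.3. Prior and posterior distributions of $B$

The fitted coefficient is $B=\sum_{r=1}^R\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)}$. We use the M-DGDP prior with Dirichlet parameter $\alpha$ and the choice $a_\tau=R\alpha$ made in [11]. The component scales $\tau_r=\phi_r\tau$ are then independent, and
$$\beta^{(r)}_{j,k}\sim\mathcal N(0,\tau_rw_{jr,k}),\quad w_{jr,k}\sim\mathcal E(\lambda_{jr}^2/2),\quad \lambda_{jr}\sim\mathcal G(a_\lambda,b_\lambda),\quad \tau_r\sim\mathcal G(\alpha,b_\tau). \tag{2}$$
Let $x$ collect all parameters. We write $\pi$ for the prior, $\Pi_y$ for the posterior of $x$ or of $B$, and $\bar B$ for the posterior mean of $B$.

A sweep of the *Gibbs sampler* draws each margin $\beta_j^{(r)}$ once from its Gaussian full conditional. Between these draws, the scale parameters are refreshed from their conditional distributions.

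**Assumption A.** The order $D\ge3$, the ranks $R_0\le R$ (with $R_0\ge0$ and $R\ge1$) and the hyperparameters are fixed. Moreover:

(i) $p\to\infty$ and $\min_jp_j\ge c_0p$ for a constant $c_0>0$;

(ii) $n/p^2\to\infty$, $\ln n=o(p^{1/2})$ and $1/\prod_jp_j\le v\le1$;

(iii) $B^0$ is the sum of $R_0$ independent components drawn from (2), independently of the design and the noise.

Probability statements about the data refer to the joint law of $B^0$, the design and the noise.

### 2.4. Mixing analysis

For two laws on tensors, put
$$d(P,Q)=\inf \mathrm E\min\{1,\|B-B'\|/r_n\},$$
where the infimum is over couplings of $B\sim P$ and $B'\sim Q$. Let $P_x^T$ be the law of $B$ after $T$ sweeps started at $x$, and define
$$\mathcal D(T)=\int d(P_x^T,\Pi_y)\,\Pi_y(dx).$$
This measures how much a chain remembers of a starting point drawn from the posterior, so burn-in plays no role.

**Theorem 1.** *Under Assumption A with $R=R_0$, the Gibbs sampler satisfies $\mathcal D(1)\to0$ in probability.*

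### 2.5. Analysis of the posterior with surplus rank

The next theorem is the main result. All proofs are in the Appendix.

**Theorem 2.** *Let Assumption A hold with $R>R_0$. There is a constant $c_*>0$, depending only on $D$ and $c_0$, and a constant $c>0$ with the following property. With probability tending to one, there are disjoint convex sets of tensors $C_1,\dots,C_M$ and a set $N$ such that:*

*(a) $\Pi_y(N)\le e^{-cp}$, $\max_k\Pi_y(C_k)\le e^{-cp}$ and*
$$\sum_{k=1}^M\Pi_y(C_k)\ \ge\ \rho:=1-\exp\{-c_*\alpha(R-R_0)\};$$

*(b) if $B\in C_k\setminus N$ and $B'\notin C_k\cup N$, then $\|B-B'\|\ge cr_n$ and $V_j(B)\ne V_j(B')$ for every $j$;*

*(c) $\|B-\bar B\|\ge cr_n$ for every $B\in\bigcup_kC_k$.*

For fixed $\alpha$, the fraction $\rho$ tends to one as the surplus grows. For the choice $\alpha=1/R$ considered in [11], it is at least $1-e^{-c_*/2}$ whenever $R\ge2R_0$.

Call a Markov chain *local* if a sweep consists of polynomially many (in $p$) posterior-preserving steps, each of which, almost surely in stationarity, either leaves some $V_j(B)$ unchanged or moves $B$ by $o(r_n)$. Almost surely $V_j(B)$ is the span of the mode-$j$ margins, so the Gibbs sampler is local. So is a chain that jointly redraws all scales and the margins of all components in $D-1$ modes. Rescaling moves, label permutations and small Metropolis steps may be added.

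**Corollary 3.** *Let Assumption A hold with $R>R_0$, and consider any local chain. There is $c>0$ such that, with probability tending to one, there are cores $\mathcal K_k\subset\{x:B\in C_k\}$ of total posterior probability at least $\rho-e^{-cp}$ with the following properties.*

*(a) From any point of $\mathcal K_k$, with probability at least $1-e^{-cp}$, the tensor $B$ stays in $C_k$ for $e^{cp}$ sweeps. Every average of these iterates is then at distance at least $cr_n$ from $\bar B$.*

*(b) From any initial distribution, which may depend on the data, the chain visits two different cores within $e^{cp}$ sweeps with probability at most $e^{-cp}$.*

*(c) $\mathcal D(T)\ge c$ for all $T\le e^{cp}$.*

The last result goes beyond Markov chains. Let $y'$ be obtained from (1) by replacing $Z$ with $(1-\theta_n^2)^{1/2}Z+\theta_nZ'$, where $Z'$ is an independent copy of $Z$. A *sampler* is a tensor-valued function $\mathcal S(y)$ of the responses, the design and an independent random seed.

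**Theorem 4.** *Let Assumption A hold with $R>R_0$, and let $\theta_n\to0$ and $\theta_np^{1/2}\to\infty$. There is $c>0$ such that $d(\Pi_y,\Pi_{y'})\ge c$ with probability tending to one.*

*Consequently, if $\|\mathcal S(y)-\mathcal S(y')\|=o_P(r_n)$ under a common seed for one such sequence $\theta_n$, then the $d$-distance between $\Pi_y$ and the law of $\mathcal S(y)$ given the data does not tend to zero in probability. This applies to every sampler that is a polynomial in $y$ of degree $o(p)$ and satisfies $\mathrm E(\|\mathcal S(y)-B^0\|^2\mid X_{1:n},B^0)=O_P(r_n^2)$.*

## 3. Discussion

Under Assumption A, continuous shrinkage does not remove the computational cost of an unknown rank. A local chain either avoids a part of the posterior of non-vanishing probability or becomes confined to one tiny cell of it. Trapped iterates are still within $O(r_n)$ of the truth, so the rate of estimation is not lost. What is lost is the posterior: the Monte Carlo error of their average is of the same order as the statistical error.

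The comparison with a prior on the rank also changes. By Lemma 8 below, the Bayes factor of rank $R>R_0$ against rank $R_0$ tends to zero. A prior with fixed positive weights on finitely many ranks, including $R_0$, therefore discards the ranks at which shattering occurs.

The results are asymptotic, and no numerical values are given for the constants. Theorem 1 does not bound the burn-in from a poor start, and Theorem 4 is not a lower bound for all polynomial-time algorithms. Matrix predictors, samples with $n=O(p^2)$, unknown noise variance and arbitrary fixed truths are not covered.

## Appendix

We abbreviate "with probability tending to one" to *whp*. A constant is *absolute* if it depends only on $D$ and $c_0$. Inequalities are meant for large $n$.

**Rescaling.** Multiply all coefficient tensors by $(nv)^{1/2}$. Then $y=AB^0+Z$, where $A$ has independent $\mathcal N(0,1/n)$ entries, and $\|B\|/r_n$ becomes $|B|/\sqrt p$. Under the prior,
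$$B=\sum_{r=1}^Rs_ru^{(r)},\qquad s_r=\frac{L\tau_r^{D/2}}{\prod_j\lambda_{jr}},\qquad L^2=nv\prod_j(2p_j).$$
The directions $u^{(r)}$ are independent of the scales. They are independent copies of $u=u_1\circ\cdots\circ u_D$, where $u_j$ has independent Laplace entries of variance $1/p_j$. Assumption A gives $L/p\to\infty$ and $\ln L=o(\sqrt p)$.

Put $\kappa=2\alpha/D$. The form of the gamma density near zero shows that, for fixed $b>0$ and uniformly in $0\le s\le b\sqrt p$,
$$\pi(s_r\le b\sqrt p)=\{c_1+o(1)\}(b\sqrt p/L)^\kappa,\qquad \pi(s\le s_r\le s+1/p)\ge e^{-o(p)}. \tag{3}$$

Products of standard Laplace and Gaussian laws satisfy a dimension-free Poincaré inequality. Hence 1-Lipschitz functions have bounded variance and exponential tails [6]. In particular, the Gram matrix of $u_j^{(1)},\dots,u_j^{(R)}$ is within any fixed distance of the identity, except with probability $O(e^{-c\sqrt p})$.

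Call $u$ *typical* if $\big||u_j|-1\big|\le p^{-1/4}$ and $\sum_ku_{jk}^6\le C_0p^{-2}$ for all $j$. For a large absolute $C_0$ this holds whp. Let $\nu$ be the law of $u$ conditioned to be typical.

**The design.** There is $\delta_n\to0$ such that whp
$$|\langle A\Delta,A\Delta'\rangle-\langle\Delta,\Delta'\rangle|\le\delta_n|\Delta||\Delta'|\quad\text{for all }\Delta,\Delta'\text{ of rank at most }10DR, \tag{4}$$
$$\iint e^{t(\langle Au,Au'\rangle-\langle u,u'\rangle)}\,d\nu(u)\,d\nu(u')\le1+\delta_n\quad\text{for }0\le t\le t_n:=p^{1/2}n^{1/4}. \tag{5}$$
Indeed, a Gaussian map is whp a $\delta$-isometry on tensors of multilinear rank at most $k$ once $n\ge C_D\delta^{-2}(k^D+kp)$ [14], and (4) follows by polarization. By symmetry of $\nu$, the left side of (5) is at least one and increases in $t$. Its expectation at $t_n$ is at most $\exp(Ct_n^2/n)\to1$, so Markov's inequality gives (5). Note that $t_n/p\to\infty$.

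From now on we fix an arbitrary sequence of designs satisfying (4) and (5). No constant in the theorems will depend on this sequence.

**Localization.** Expanding in orthonormal bases of the column spaces gives
$$\langle\Delta,\Delta'\rangle\le k^{D/2}|\Delta|_*|\Delta'|\quad\text{if }\operatorname{rank}\Delta'\le k. \tag{6}$$
In particular, the two norms are equivalent on tensors of bounded rank. A net argument gives $\Pr(|A^*Z|_*>C\sqrt p+t)\le e^{-t^2/16}$ with $C$ absolute.

Let $\hat B(y)$ minimize $|A^*(y-AB)|_*$ over tensors of rank at most $R$, up to an additive error of one. If $y=AB+Z$ with $\operatorname{rank}B\le R$, then (4) and (6) give $|\hat B-B|_*\le4|A^*Z|_*+2$. Hence there is an absolute $K\ge1$ such that $\Pr(|A^*Z|_*>K\sqrt p)\le e^{-3p}$ and, for every such $B$,
$$\mathrm E\big[(1+|\hat B-B|_*)\mathbf 1\{|\hat B-B|_*>K\sqrt p\}\big]\le e^{-3p}. \tag{7}$$
Put $\Lambda_y=\{B:\operatorname{rank}B\le R,\ |B-\hat B|_*\le K\sqrt p\}$. Call $y$ *regular* if
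$$\int_{\Lambda_y^c}(1+|B-\hat B|_*)\,d\Pi_y\le e^{-p}.$$
Let $m$ be the marginal density of $y$ under $\pi$, and let $m_{\rm true}$ be its density under Assumption A. By (7) and Markov's inequality, $y$ is regular with $m$-probability at least $1-e^{-2p}$. Call a density $m'$ *admissible* if $m'\le e^{o(p)}m$ whp under $m'$. Under an admissible density, $y$ is regular whp.

**Proof of Theorem 1.** Here $m_{\rm true}=m$. At every step of the stationary chain, the state therefore has the prior law, and the residual $y-AB$ is standard normal and independent of the state.

*a) One sweep.* Write the components as $B_r=t_re_{1r}\circ\cdots\circ e_{Dr}$ with unit margins. Both $t_r/L$ and $L/t_r$ are $O_P(1)$, and $\langle e_{jr},e_{jr'}\rangle=o_P(1)$ for $r\neq r'$.

Let $\mathcal T_{jr}$ be the subspace obtained by letting the $j$th margin of $B_r$ vary. Let $P_{jr}$ and $P_r$ project onto $\mathcal T_{jr}$ and $\sum_j\mathcal T_{jr}$. For $j\ne j'$, the product $P_{jr}P_{j'r}$ is the projection onto the line through $B_r$, and $\sum_jP_{jr}-P_r$ is $D-1$ times that projection. Since $D\ge3$, the operator norm of $P_{jr}P_{j'r'}$ is $o_P(1)$ for $r\ne r'$.

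Updating margin $(j,r)$ adds to $B$ the tensor
$$Q^{-1}\{P_{jr}A^*(y-AB)-\Omega B_r\}+Q^{-1/2}\xi_{jr}.$$
Here $\xi_{jr}$ is standard normal on $\mathcal T_{jr}$, $\Omega$ is the conditional prior precision on that space, and $Q=P_{jr}A^*AP_{jr}+\Omega$.

The reciprocal of the minimum of $p_j$ standard exponentials is $O_P(p)$, so the operator norm of $\Omega$ is $O_P(p^2/L^2)=o_P(1)$. Also $\langle B_r,\Omega B_r\rangle\sim\chi^2_{p_j}$, so $|\Omega B_r|=o_P(\sqrt p)$. By (4), the increment equals
$$P_{jr}A^*(y-AB)+\xi_{jr}+o_P(\sqrt p).$$

Each increment is $O_P(\sqrt p)=o_P(L)$, so the subspaces move by $o_P(1)$ during the sweep. By (6), we may replace them by the initial subspaces at a cost $o_P(\sqrt p)$. Let $g=A^*(y-AB)$ at the initial state. The projections of $g$ and of the $\xi_{jr}$ on the lines through the $B_r$ are $O_P(1)$. By induction over the updates, each $P_{jr}$ therefore maps the earlier increments to $o_P(\sqrt p)$. Using (4) again, the sweep ends at
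$$B^+=B+\sum_rP_rg+\sum_{j,r}\xi_{jr}+o_P(\sqrt p). \tag{8}$$

*b) Two starting points.* Let $x'$ be a second, conditionally independent posterior draw. Regularity gives $|B'-B|=O_P(\sqrt p)=o_P(L)$. A CP decomposition of order at least three with linearly independent margins in every mode is unique [12]. In each mode, all margins of $B$ and $B'$ lie in a space of dimension $2R$. Compactness thus gives $|B_r'-B_r|=o_P(L)$ after relabeling.

The space $\sum_j\mathcal T_{jr}$ is tangent to the rank-one tensors at $B_r$, so $(I-P_r)(B'_r-B_r)=o_P(|B_r'-B_r|)$. These tangent spaces are asymptotically orthogonal. It follows that $|B'_r-B_r|=O_P(\sqrt p)$ and
$$B'-B=\sum_rP_r(B'-B)+o_P(\sqrt p).$$
Since $g'=g-A^*A(B'-B)$ and $P_r'-P_r=o_P(1)$, (4) and (6) give
$$B'+\sum_rP'_rg'=B+\sum_rP_rg+o_P(\sqrt p).$$
Use the same Gaussian vectors, with matching signs, for corresponding margins of the two chains. By (8), $|B^+-B'^+|=o_P(\sqrt p)$. Given $(y,x)$, the law of $B'^+$ is $\Pi_y$, so $\mathrm E\,\mathcal D(1)\to0$. □

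The proof of Theorem 2 uses four lemmas. Given subspaces $V_j\subset\mathbb R^{p_j}$, put $q=\max_j|P_{V_j}u_j|$. For typical $u$ and $\Delta\in V_1\otimes\cdots\otimes V_D$,
$$|\langle u,\Delta\rangle|\le|\Delta|_*\prod_j|P_{V_j}u_j|\le2|\Delta|_*\min\Big\{q^3,\ \min_j|P_{V_j}u_j|\Big\}. \tag{9}$$
The exponent three, which requires $D\ge3$, is the source of the barriers.

**Lemma 5.** *Suppose that $\dim V_j\le2R$ for all $j$. There are an absolute $c_2>0$ and a constant $C$ such that $\nu(q\ge t)\le C\exp(-c_2pt^{5/2})$ for $t\ge0$.*

*Suppose also that $b\,\zeta^{1/6}(2K')^{5/6}\le c_2/2$, that $0\le s\le b\sqrt p$, and that $\Delta\in V_1\otimes\cdots\otimes V_D$ has $|\Delta|_*\le K'\sqrt p$. Then, for all $\eta\ge0$,*
$$\int e^{s\langle u,\Delta\rangle}\mathbf 1\{\langle u,\Delta\rangle\le\zeta\sqrt p,\ q\ge\eta\}\,d\nu(u)\le2C\exp(-c_2p\eta^{5/2}/2). \tag{10}$$

*Proof.* We may assume $0<t\le2$. For typical $u$, the entries of $u_j$ exceeding $h/\sqrt p$ in modulus have total squared norm at most $C_0/h^4$. Take $h=C't^{-1/2}$, so that their norm is at most $t/4$.

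Before conditioning, the truncated variables $\sqrt p\,u_{jk}\mathbf 1\{\sqrt p|u_{jk}|\le h\}$ are independent and symmetric, with tail probability at most $e^{-cz^2/h}$ at $z$. Hoeffding's inequality therefore gives
$$\nu(\langle u_j,e\rangle\ge t/2)\le4e^{-c'pt^2/h}$$
for every unit vector $e$. A union bound over $1/2$-nets of the unit spheres of the $V_j$, each of size at most $5^{2R}$, proves the first claim.

On the event in (10), inequality (9) gives
$$s\langle u,\Delta\rangle\le bp\min(\zeta,2K'q^3)\le bp\,\zeta^{1/6}(2K')^{5/6}q^{5/2}\le c_2pq^{5/2}/2.$$
Integrating against the tail bound proves (10). □

Consider now the auxiliary model $Y=sAu+Z$ with $u\sim\nu$. Its likelihood ratio against $\mathcal N(0,I)$ is
$$\ell_s(Y)=\int\exp\{s\langle Y,Au'\rangle-s^2|Au'|^2/2\}\,d\nu(u').$$
Let $pf_n(b)$ be its Kullback–Leibler divergence from $\mathcal N(0,I)$ at $s=b\sqrt p$. The function $f_n$ is at most $b^2$, and it is nondecreasing by data processing. It suffices to prove the theorems along a subsequence of any given subsequence, with constants that do not depend on the choice. By Helly's theorem we may thus assume $f_n\to f$ pointwise. Put
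$$b_*=\sup\{b:f(b)=0\}.$$

**Lemma 6.** *We have $b_{\min}\le b_*\le5K$ for an absolute $b_{\min}>0$. Let $s=b_n\sqrt p$, where $b_n$ is bounded.*

*(a) If $b_n\ge b>b_*$, then $\ln\ell_s(Y)\ge f(b)p/2$ whp.*

*(b) If $0<\liminf b_n\le\limsup b_n<b_*$, then $\langle u,\Delta\rangle\to0$ in probability for every $\Delta$ with $|\Delta|\le1$ that is conditionally independent of $u$ given $Y$.*

*(c) If $\limsup b_n<b_*$, the total variation distance between the laws of $Y$ and $Z$ tends to zero.*

*Proof.* By (4),
$$pf_n(b)\le\ln\iint e^{s^2\langle Au,Au'\rangle}d\nu\,d\nu\le o(p)+\ln\iint e^{s^2\langle u,u'\rangle}d\nu\,d\nu .$$
For small absolute $b$, the last integral is bounded, by (10) with $\Delta=\sqrt p\,u'$, $\zeta=K'=2$ and $\eta=0$. This gives the lower bound on $b_*$.

We shall use the entropy inequality
$$P(E)\le\{\mathrm{KL}(P,Q)+\ln2\}/\ln\{1/Q(E)\}.$$
At $b=5K$, the event $|A^*Y|_*>K\sqrt p$ holds whp, while its probability under $\mathcal N(0,I)$ is at most $e^{-3p}$. Hence $f(5K)>0$.

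(a) On typical directions, $\ln\ell_s(sAu+Z)$ is $O(\sqrt p)$-Lipschitz in $(\sqrt p\,u_1,\dots,\sqrt p\,u_D,Z)$. Extend it to the whole space with the same Lipschitz constant. The Poincaré inequality shows that its variance is $O(p)$, also after conditioning on typicality. Its mean is at least $pf_n(b)$.

(b) Choose $b'$ strictly between $\limsup b_n$ and $b_*$, and put $s'=b'\sqrt p$ and $Y'=s'Au+Z$. Markov's inequality gives $\ell_s(Z)\le e^{o(p)}$ whp. Since $f(b')=0$, the entropy inequality gives the same bound for $\ell_s(Y')$. Also $\Pr\{\ell_s(Y)\le t\}\le t$.

Fix $\gamma>0$. The part of $\ell_s(Y)$ with $\langle Au,Au'\rangle>\gamma$ is at most $e^{-s(s'-s)\gamma}\ell_s(Y')$. The part with $\langle Au,Au'\rangle<-\gamma$ is at most $e^{-s^2\gamma}\ell_s(Z)$. Thus a posterior draw $u'$ in the auxiliary model satisfies $\mathrm E\langle u,u'\rangle^2\to0$. Finally,
$$\mathrm E\langle u,\Delta\rangle^2\le\mathrm E\,|\mathrm E(u\otimes u\mid Y)|\le(\mathrm E\langle u,u'\rangle^2)^{1/2}\to0 .$$

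(c) By data processing we may take $b_n$ to be a positive constant. Let $\ell^\circ$ be the part of $\ell=\ell_s(Y)$ with $\langle u,u'\rangle\le\gamma$, for a small fixed $\gamma>0$. The proof of (b) shows that $\ell^\circ/\ell\to1$ in probability. By the Cauchy–Schwarz inequality and (5),
$$(\mathrm E\ell^\circ)^2\le\{1+o(1)\}\iint e^{2s^2\langle u,u'\rangle}\mathbf 1\{\langle u,u'\rangle\le\gamma\}\,d\nu\,d\nu .$$
Take $V_j=\operatorname{span}(u'_j)$ and $\eta=p^{-0.35}$. Where $q<\eta$, the exponent is $O(p\eta^3)=o(1)$. By (10), the region $q\ge\eta$ contributes $o(1)$. Hence $\mathrm E\ell^\circ\le1+o(1)$.

Since $\mathrm E\ell^{-1}=1$, we obtain $\mathrm E\{(\ell^\circ)^{1/2}-\ell^{-1/2}\}^2\to0$, and so $\ell\to1$ in probability. The total variation distance equals $\mathrm E(1-\ell^{-1})_+$, which tends to zero. □

We now fix several absolute constants. Put $K'=12K+2$, and take $0<\zeta\le1$ as in Lemma 5 with $b=5K+1$. Set
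$$\zeta_1=\frac{\zeta}{16K},\qquad\eta=\min\Big(\frac{\zeta_1^2}4,\frac{\zeta}{4K'}\Big),\qquad c_3=\frac{\min(1,c_2\eta^{5/2})}4,\qquad\varepsilon=\min\Big(\frac{c_3}{15K'},\frac{b_{\min}}2\Big).$$
For a tensor $S$ of rank less than $R$ and a typical $u$, define
$$\begin{aligned}
\Lambda&=\{B:\operatorname{rank}B\le R,\ |B-S|_*\le K'\sqrt p\},\\
H&=\{B:\langle u,B-S\rangle>\zeta\sqrt p\},\\
G&=\{B:\max_j|P_{V_j(B)+V_j(S)}u_j|\ge\eta\}.
\end{aligned}$$
By (9),
$$\min_j|P_{V_j(B)+V_j(S)}u_j|\ge\eta\ \text{ on }\Lambda\cap H,\qquad\langle u,B-S\rangle\le\zeta\sqrt p/2\ \text{ on }\Lambda\setminus G. \tag{11}$$
The next lemma shows that the half-space $H$ has small posterior probability, and that the set $G\setminus H$, through which a local chain must leave it, has much smaller probability still.

**Lemma 7.** *Fix $0<\varepsilon'<\varepsilon/2$. Let $S$ be the sum of $R-1$ prior components, conditioned on an event of probability $e^{-o(p)}$. Let $u\sim\nu$ and $Z$ be independent of $S$ and of each other. Put $y=A(S+su)+Z$, where $b_*-\varepsilon\le s/\sqrt p\le b_*-2\varepsilon'$. Then whp $y$ is regular, $\Lambda_y\subset\Lambda$, and*
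$$\Pi_y(G\setminus H)\le e^{-c_3p},\qquad\Pi_y(H\cap\Lambda_y)\ge e^{-c_3p/3},\qquad\Pi_y(H)\le e^{-\varepsilon'\zeta p/3}. \tag{12}$$

*Proof.* For a deterministic $0\le t\le(5K+1)\sqrt p$, let $y_t=A(S+tu)+Z$, with density $m_t$. Replacing $t$ by a prior scale conditioned on $[t,t+1/p]$ changes this law by $O(1/p)$ in total variation. By (3), the resulting density is at most $e^{o(p)}m$. Thus $m_t$ is admissible. Together with (7), this shows that whp $y_t$ is regular and $\Lambda_{y_t}\subset\Lambda$.

Bayes' formula gives $d\Pi_{y_t}\propto e^{t\langle Au,A(B-S)\rangle}d\Pi_{y_0}$. By (4), uniformly over sets $F$,
$$\Pi_{y_t}(F\mid\Lambda)=e^{o(p)}\frac{I_t(F)}{I_t(\Lambda)},\qquad I_t(F)=\int_{F\cap\Lambda}e^{t\langle u,B-S\rangle}\,d\Pi_{y_0}(B). \tag{13}$$

*a) Bounding $\Pi_y(G\setminus H)$.* The direction $u$ is independent of $(S,y_0)$. By Lemma 5, $\langle u,B-S\rangle=o_P(\sqrt p)$ for $B\sim\Pi_{y_0}(\cdot\mid\Lambda)$. Hence $I_t(\Lambda)\ge e^{-o(p)}$ whp. Fubini's theorem, (10) and Markov's inequality give, whp,
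$$I_t(H^c)\le e^{o(p)},\qquad I_t(G\setminus H)\le e^{-2c_3p+o(p)}. \tag{14}$$
The first bound in (12) follows.

*b) Bounding $\Pi_y(H)$ from below.* Take $t=(b_*+\varepsilon)\sqrt p$ and $Y=tAu+Z$. With $\varphi$ the standard normal density, set
$$U=\frac{m(y_0)\,\varphi(Y)\,\ell_t(Y)}{\varphi(Z)\,m_t(y_t)}.$$
Change variables from $Z$ to $z=y_t$ and use $\mathrm E_S\{\varphi(z-AS)\ell_t(z-AS)\}=m_t(z)$. This gives
$$\mathrm EU=\iint m(z-tAu)\,dz\,d\nu(u)=1,$$
so $U\le p$ whp. Moreover,
$$\int e^{t\langle Au,A(B-S)\rangle}d\Pi_{y_0}=\frac{m(y_t)\varphi(Z)}{m(y_0)\varphi(Y)}=\frac{m(y_t)}{m_t(y_t)}\cdot\frac{\ell_t(Y)}{U}.$$
Restricting this integral to $\Lambda$ multiplies it by $\Pi_{y_t}(\Lambda)\ge1/2$. Admissibility and Lemma 6(a) therefore give $I_t(\Lambda)\ge\exp\{f(b_*+\varepsilon)p/3\}$ whp. By (14), $I_t(H)\ge1$.

On $\Lambda$ we have $\langle u,B-S\rangle\le2K'\sqrt p$, and $t-s\le2\varepsilon\sqrt p$. Hence $I_s(H)\ge e^{-4K'\varepsilon p}$. Now (13), (14) and regularity yield
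$$\Pi_y(H\cap\Lambda_y)\ge e^{-5K'\varepsilon p}\ge e^{-c_3p/3}.$$

*c) Bounding $\Pi_y(H)$ from above.* Take $t=(b_*-\varepsilon')\sqrt p$ and $H'=\{B:\langle u,B-S\rangle\le\zeta\sqrt p/2\}$. If $B\sim\Pi_{y_t}$, then $B-S$ is conditionally independent of $u$ given $tAu+Z$. Lemma 6(b) and (6) give $\Pi_{y_t}(H'\cap\Lambda)\ge1/2$ whp. Therefore
$$\frac{I_s(H)}{I_s(H')}\le e^{-(t-s)\zeta\sqrt p/2}\,\frac{I_t(H)}{I_t(H')}\le e^{-\varepsilon'\zeta p/2+o(p)},$$
and (13) finishes the proof. □

Let $J=R-R_0\ge1$, and let $W_b$ be the event that the $J$th smallest scale is at most $b\sqrt p$. By (3),
$$\pi(W_b)=\{b^{\kappa J}+o(1)\}\,\omega,\qquad\omega=\binom RJc_1^J(\sqrt p/L)^{\kappa J}.$$
Here $\omega\to0$ and $\ln(1/\omega)=o(\sqrt p)$.

Suppose that the $J$th smallest scale is given and equals $s=O(\sqrt p)$. Up to $o(1)$ in total variation, a prior draw then has the form
$$B=B^0+\Xi+su. \tag{15}$$
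The three terms are independent, $B^0$ has the law in Assumption A, and $u\sim\nu$. The term $\Xi$ is a sum of $J-1$ prior components conditioned to have typical directions and scales at most $s$.

Lemma 6(c) can be applied to one small component at a time, since adding an independent vector does not increase total variation. It follows that, for $0\le b_1<b_2<b_*$,
$$\text{the law of $y$ under }\pi(\cdot\mid W_{b_2}\setminus W_{b_1})\text{ is within $o(1)$ of }m_{\rm true}\text{ in total variation.} \tag{16}$$

**Lemma 8.** *Under $m_{\rm true}$, we have $m/(\omega m_{\rm true})\to b_*^{\kappa J}$ and $\Pi_y(W_b)\to(b/b_*)^{\kappa J}$ in probability, for every $0<b<b_*$.*

*Proof.* Fix $b'>b_*$. We construct a set $E$ of data such that $m_{\rm true}(E)\to1$ and, when $x\sim\pi$ generates $y$,
$$\Pr(y\in E,\ x\notin W_{b'})=o(\omega). \tag{17}$$

Let $B^\circ(y)$ minimize $|\hat B-B^\circ|_*$ over tensors of rank at most $R_0$, up to an error of one. Put $\hat P=\bigotimes_j(I-P_{V_j(B^\circ)})$. For a large constant $b''>b'$, define
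$$\Phi(y)=\sup_{0\le t\le b''\sqrt p}\ \ln\int\exp\{t\langle y-AB^\circ,A\hat Pu'\rangle-t^2/2\}\,d\nu(u'),$$
$$E=\{y:\ |\hat B-B^\circ|_*\le K\sqrt p+1,\ \Phi(y)\le f(b')p/4\}.$$

Suppose first that $y=A(B^0+\Delta)+Z$, where $\operatorname{rank}\Delta\le J$ and $|\Delta|=O(\sqrt p)$. Then $|B^\circ-B^0|=O_P(\sqrt p)$, while the nonzero singular values of each unfolding of $B^0$ have order $L$. Hence $V_j(B^\circ)$ is within angle $O_P(\sqrt p/L)$ of $V_j(B^0)$, and $|\hat PB^0|=o_P(\sqrt p)$. Put $P_0=\bigotimes_j(I-P_{V_j(B^0)})$. If $R_0=0$, both projections are the identity. By (4) and (6), uniformly in typical $u'$,
$$\langle y-AB^\circ,A\hat Pu'\rangle=\langle Z,AP_0u'\rangle+\langle\Delta,P_0u'\rangle+o_P(\sqrt p). \tag{18}$$

Take $\Delta=0$. The integral $\int\exp\{t\langle Z,AP_0u'\rangle-t^2/2\}d\nu$ has mean at most $e^{o(p)}$, and its logarithm is $O_P(\sqrt p)$-Lipschitz in $t$. Markov's inequality at integer values of $t$ gives $\Phi\le o_P(p)$. With (7), this proves $m_{\rm true}(E)\to1$.

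Next take $\Delta=\Xi+su$ as in (15), with $b'\le s/\sqrt p\le b''$. A posterior draw $u'$ in the auxiliary model $Y=sAu+Z$ has marginal law $\nu$ and is independent of $(B^0,\Xi)$. By Lemma 5, $|P_0u'-u'|=o_P(1)$ and $\langle\Xi,u'\rangle=o_P(\sqrt p)$. Restricting the integral in $\Phi$ at $t=s$ to such $u'$ and using (18) gives
$$\Phi\ge\ln\ell_s(Y)-o_P(p).$$
By Lemma 6(a), $y\notin E$ whp. So $W_{b''}\setminus W_{b'}$ contributes $o(\omega)$ to (17).

Finally, if $y\in E$, then (6) and (7) show that, except with probability $e^{-3p}$, the $(R_0+1)$th singular value of the first unfolding of $B$ is at most $C\sqrt p$. Here $C$ does not depend on $b''$. By the concentration of the Gram matrices, this singular value is at least a quarter of the $J$th smallest scale, except with probability $O(e^{-c\sqrt p})=o(\omega)$. Taking $b''>4C$ proves (17).

Now write $m=m_1+m_2$, where $m_1$ is the contribution of $W_b$. By (16), $m_1/(\omega m_{\rm true})\to b^{\kappa J}$ in probability. By (17),
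$$\int_Em_2\le\{b'^{\kappa J}-b^{\kappa J}+o(1)\}\,\omega .$$
Apply Markov's inequality to $\mathbf 1_Em_2/m_{\rm true}$ and let $b\uparrow b_*$ and $b'\downarrow b_*$. This proves the first limit. The second follows from $\Pi_y(W_b)=m_1/m$. □

**Proof of Theorem 2.** *a) Mass of the good parameters.* For a parameter $x$, let $u(x)$ be the direction with the $J$th smallest scale, and let $S(x)$ be the sum of the other components. These define sets $\Lambda(x)$, $H(x)$ and $G(x)$. Call $x$ *good* if $u(x)$ is typical, $u_1(x)\in V_1(B(x))$, and the conclusions of Lemma 7 hold. The second condition holds almost surely.

Let $W=W_{b_*-2\varepsilon'}\setminus W_{b_*-\varepsilon}$, and let $x\sim\pi(\cdot\mid W)$ generate $y$. Lemma 7 holds for every sequence of values of $s$, hence uniformly, so $x$ is good whp. Given $y$, the law of $x$ is $\Pi_y(\cdot\mid W)$. By (16) and Lemma 8, under $m_{\rm true}$,
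$$\Pi_y(\text{good})\ge(1-2\varepsilon'/b_*)^{\kappa J}-(1-\varepsilon/b_*)^{\kappa J}-o_P(1).$$
Put $c_*=\varepsilon/(5KD)$, which is absolute. The subtracted power is at most $e^{-2c_*\alpha J}$. For sufficiently small constants $\varepsilon',\gamma>0$, we therefore have $\Pi_y(\text{good})\ge\rho+2\gamma$ whp. Fix such a $y$.

*b) Covering.* We claim that every set $F$ of good parameters with $\Pi_y(F)\ge\gamma$ contains a point $x$ with
$$\Pi_y\{\tilde x\in F:B(\tilde x)\in G(x)\}\ge c'e^{-c_3p/3}, \tag{19}$$
where $c'>0$ is a constant.

By (12), each good $x$ has $\Pi_y(\Lambda_y\setminus G(x))\ge1/2$. Fubini's theorem then provides $B',B''\in\Lambda_y$ such that
$$\Pi_y\{x\in F:B'\in H(x),\ B''\notin G(x)\}\ge\gamma e^{-c_3p/3}/2.$$
For these $x$, (11) gives $\langle u(x),B'-B''\rangle\ge\zeta\sqrt p/2$. Since $|B'-B''|_*\le2K\sqrt p$, (9) shows that the projection of $u_1(x)$ on $V_1(B'-B'')$ has norm at least $2\zeta_1$. Using a $1/2$-net of this space, we find a unit vector $e$ and a subset $F'$, carrying a fraction at least $5^{-2R}$ of this mass, on which $\langle u_1(x),e\rangle\ge\zeta_1$.

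For independent $x,\tilde x\sim\Pi_y(\cdot\mid F')$,
$$\mathrm E\langle u_1(x),u_1(\tilde x)\rangle=|\mathrm Eu_1(x)|^2\ge\zeta_1^2 .$$
These inner products are at most two. So some $x\in F'$ has $\langle u_1(x),u_1(\tilde x)\rangle\ge\zeta_1^2/2$ for a fraction at least $\zeta_1^2/4$ of the $\tilde x\in F'$. Because $u_1(\tilde x)\in V_1(B(\tilde x))$ and $\eta\le\zeta_1^2/4$, each such $B(\tilde x)$ lies in $G(x)$. This proves (19).

Apply (19) repeatedly to the good parameters not yet covered, until their mass is below $\gamma$. We obtain good points $x_1,\dots,x_M$ with $M\le e^{c_3p/3}/c'$, whose sets $G_k=G(x_k)$ cover posterior mass at least $\rho+\gamma$.

*c) The cells.* Put $H_k=H(x_k)$ and
$$C_k=H_k\setminus\bigcup_{l<k}H_l,\qquad N=\Lambda_y^c\cup\bigcup_k(G_k\setminus H_k).$$
The $C_k$ are disjoint intersections of half-spaces. By (12),
$$\Pi_y(N)\le e^{-p}+Me^{-c_3p}\le e^{-c_3p/2},\qquad\Pi_y(C_k)\le e^{-\varepsilon'\zeta p/3}.$$
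Also $\sum_k\Pi_y(C_k)\ge\rho+\gamma-\Pi_y(N)$. This proves (a).

If $B$ and $B'$ are as in (b), some $H_l$ contains exactly one of them. Both lie in $\Lambda_y\subset\Lambda(x_l)$, and the one outside $H_l$ is also outside $G_l$. By (11), their inner products with $u(x_l)$ differ by at least $\zeta\sqrt p/2$, and their column spaces differ in every mode. This proves (b).

Finally, (11), (12) and regularity give $\langle u(x_k),\bar B-S(x_k)\rangle\le\{\zeta/2+o(1)\}\sqrt p$, uniformly in $k$. Comparing with the definition of $H_k$ proves (c). □

**Proof of Corollary 3.** Let $c$ be as in Theorem 2 and put $c'=c/4$. Let $h(x)$ be the probability that, within $e^{c'p}$ sweeps from $x$, the chain meets $N$ at some step or makes a step that is not local. Stationarity and a union bound give $\int h\,d\Pi_y\le e^{-2c'p}$. Define
$$\mathcal K_k=\{x:B(x)\in C_k,\ h(x)\le e^{-c'p}\}.$$
By Markov's inequality, these sets have total mass at least $\rho-e^{-c'p}$.

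By Theorem 2(b), local steps that avoid $N$ cannot leave $C_k$. Convexity and Theorem 2(c) then give (a). The strong Markov property at the first visit to a core gives (b).

A posterior draw lies outside $C_k\cup N$ with probability $1-o(1)$. Theorem 2(b) therefore gives $d(P_x^T,\Pi_y)\ge\min(c,1)-o(1)$, uniformly over the cores and over $T\le e^{c'p}$. Integrating over $x$ and decreasing the constant proves (c). □

**Proof of Theorem 4.** By Lemma 8, $m_{\rm true}$ is admissible. So whp both $y$ and $y'$ are regular, and by (7) the set $\Lambda_y\cup\Lambda_{y'}$ lies within $2K\sqrt p$ of $B^0$ in spectral norm. By (6), the function $\langle y'-y,AB\rangle$ varies by $O_P(\theta_np)=o_P(p)$ on this set. Thus, uniformly in $F$,
$$\Pi_{y'}(F)\le e^{o(p)}\Pi_y(F)+e^{-p}.$$
In particular, $\max_k\Pi_{y'}(H_k\cup N)\to0$ in probability, for the sets constructed from $y$.

Put $w_k=\Pi_y(C_k\setminus N)$ and $w_k'=\Pi_{y'}(C_k\setminus N)$, and discard indices with $w_k=0$. Let
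$$O_k=w_k'/\Pi_{y'}(H_k^c\setminus N).$$
Whp, $w_k'\le O_k\le2w_k'$ for all $k$.

Condition on $(B^0,Z)$, and regard $\ln O_k$ as a function of the coordinate of $Z'$ along $Au(x_k)$. Its derivative is $\theta_n/|Au(x_k)|$ times the difference between the conditional means of $\langle Au(x_k),AB\rangle$ on $C_k\setminus N$ and on $H_k^c\setminus N$. By (11) and (4), this derivative is at least $\theta_n\zeta\sqrt p/5$ everywhere.

For fixed $\Gamma>1$, the conditional probability that $w_k/\Gamma\le O_k\le2\Gamma w_k$ is therefore $O\{1/(\theta_n\sqrt p)\}=o(1)$, uniformly in $k$. The indices with $w_k'/w_k\notin[1/\Gamma,\Gamma]$ contribute at most $2/\Gamma$ to $\sum_k\min(w_k,w_k')$. Since $\Gamma$ is arbitrary, this sum tends to zero in probability.

Under any coupling of $B\sim\Pi_y$ and $B'\sim\Pi_{y'}$, it follows that, with probability at least $\rho-o_P(1)$, some $k$ has $B\in C_k\setminus N$ and $B'\notin C_k\cup N$. Theorem 2(b) gives the first assertion. The second follows from the triangle inequality for $d$, because $y$ and $y'$ have the same law given the design.

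For a polynomial sampler of degree at most $k_n$, where $1\le k_n=o(p)$, the Hermite expansion in $Z$ gives
$$\mathrm E\{|\mathcal S(y)-\mathcal S(y')|^2\mid A,B^0\}\le2k_n\theta_n^2\,\mathrm E\{|\mathcal S(y)-B^0|^2\mid A,B^0\}.$$
The choice $\theta_n=(k_np)^{-1/4}$ satisfies $\theta_n\sqrt p\to\infty$ and $k_n\theta_n^2\to0$, which proves the last assertion. □

## References

[1] D. Achlioptas, A. Coja-Oghlan, Algorithmic barriers from phase transitions, FOCS 2008, pp. 793–802.

[2] A. Auffinger, A. El Alaoui, M. Sellke, On the discontinuous breaking of replica symmetry and shattering in mean-field spin glasses, arXiv preprint, 2025.

[3] A.S. Bandeira, A. Maillard, R. Nickl, S. Wang, On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions, Philos. Trans. Roy. Soc. A 381 (2023).

[4] A. Belloni, V. Chernozhukov, On the computational complexity of MCMC-based estimators in large samples, Ann. Statist. 37 (2009) 2011–2055.

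[5] G. Ben Arous, R. Gheissari, A. Jagannath, Algorithmic thresholds for tensor PCA, Ann. Probab. 48 (2020) 2052–2087.

[6] S. Bobkov, M. Ledoux, Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution, Probab. Theory Related Fields 107 (1997) 383–400.

[7] W.-K. Chen, M. Handschy, G. Lerman, Phase transition in random tensors with multiple independent spikes, Ann. Appl. Probab. 31 (2021) 1868–1913.

[8] A. El Alaoui, A. Montanari, M. Sellke, Shattering in pure spherical spin glasses, arXiv:2307.04659.

[9] S. Franz, G. Parisi, Recipes for metastable states in spin glasses, J. Physique I 5 (1995) 1401–1415.

[10] R. Guhaniyogi, Convergence rate of Bayesian supervised tensor modeling with multiway shrinkage priors, J. Multivariate Anal. 160 (2017) 157–168.

[11] R. Guhaniyogi, S. Qamar, D.B. Dunson, Bayesian tensor regression, J. Machine Learning Res. 18 (2017) 1–31; arXiv:1509.06490.

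[12] J.B. Kruskal, Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics, Linear Algebra Appl. 18 (1977) 95–138.

[13] A. Perry, A.S. Wein, A.S. Bandeira, Statistical limits of spiked tensor models, Ann. Inst. Henri Poincaré Probab. Stat. 56 (2020) 230–264.

[14] H. Rauhut, R. Schneider, Ž. Stojanac, Low rank tensor recovery via iterative hard thresholding, Linear Algebra Appl. 523 (2017) 220–262.

[15] J. Rousseau, K. Mengersen, Asymptotic behaviour of the posterior distribution in overfitted mixture models, J. Roy. Statist. Soc. Ser. B 73 (2011) 689–710.

[16] T. Suzuki, Convergence rate of Bayesian tensor estimator and its minimax optimality, Proceedings of the 32nd International Conference on Machine Learning (2015) 1273–1282.

[17] Y. Yang, M.J. Wainwright, M.I. Jordan, On the computational complexity of high-dimensional Bayesian variable selection, Ann. Statist. 44 (2016) 2497–2532.

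[18] H. Zhou, L. Li, H. Zhu, Tensor regression with applications in neuroimaging data analysis, J. Amer. Statist. Assoc. 108 (2013) 540–552.
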